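# AN ELEMENTARY EXISTENCE PROOF FOR VECTOR SADDLE POINTS UNDER A BRÉZIS–NIRENBERG–STAMPACCHIA CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the vector saddle point theorem of Chadli and Mahdioui. The theorem concerns properly quasiconvex-quasiconcave functions that are cone-semicontinuous on polytopes and satisfy a Brézis–Nirenberg–Stampacchia condition and a coercivity condition. The coercivity condition is misprinted in the original statement, and we assume a weakening of the form used in the original proof. Our only tools are compactness and the connectedness of segments, and the argument also closes a gap in that proof. When the semicontinuity holds on the whole domain, the same construction proves their second theorem without paracompactness.

## 1. INTRODUCTION

Throughout, $U$ and $V$ are nonempty convex subsets of Hausdorff topological vector spaces, $Z$ is a topological vector space, and $C\ne Z$ is a closed convex cone in $Z$ with nonempty interior. We write
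$$a\le b \iff b-a\in C,\qquad a<b\iff b-a\in \operatorname{int}C .$$
Given $f:U\times V\to Z$, the vector saddle point problem asks for $(u_0,v_0)\in U\times V$ with
$$(VSP)\qquad f(u,v_0)\not<f(u_0,v_0)\quad\text{and}\quad f(u_0,v_0)\not<f(u_0,v)\qquad\text{for all }(u,v)\in U\times V.$$

For real-valued functions, the basic existence result is Sion's theorem [9]. Vector versions have mostly been derived from fixed point theorems or by scalarization; see Ferro [3], Tanaka [10] and Kimura–Tanaka [7]. Chadli and Mahdioui [2, Theorem 3.2] assume semicontinuity only on polytopes, and compensate with a condition modelled on that of Brézis, Nirenberg and Stampacchia [1]. Their argument rests on the Fan–KKM theorem, and hence on Brouwer's theorem. It also passes through an intersection claim that fails for $f(u,v)=uv$ (Remark 3.2). We know of no other proof.

We prove the theorem from the definitions, without any KKM, fixed point, minimax or separation theorem, and without scalarization. Its coercivity hypothesis contains a misprint. We read it as the proof in [2] does, and Remark 3.1 shows that the other natural reading makes the theorem false.

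The proof has two parts. On polytopes, a connectedness argument gives a saddle point in the strong sense of the order $\le$. This is the level set method of Joó [6], as used for Sion's theorem by Komiya [8] and Frenk–Kassay [4]. Strong saddle points of properly quasiconvex functions were studied earlier by Gong [5]. We then show that limits of these points solve (VSP). Exhaustion by finite-dimensional pieces comes from [1], and our two-stage use of coercivity follows [2]. The new part is the passage to the limit (Lemmas 3.1 and 3.2), which replaces the faulty claim.

Section 2 treats polytopes, Section 3 proves the main theorem, and Section 4 deals with the second theorem of [2].

## 2. PRELIMINARIES

A *polytope* is the convex hull $co(E)$ of a nonempty finite set $E$; it is compact. A segment $[a,b]$ is ordered from $a$ to $b$. We fix $e\in\operatorname{int}C$. Each of $a\le b<c$ and $a<b\le c$ implies $a<c$, and $a<a$ never holds. The cone need not be pointed.

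**Definition 2.1** ([3, 10]). Let $A$ be convex and $h:A\to Z$.

(a) $h$ is *$C$-properly quasiconvex* if $h(u)\le h(a)$ or $h(u)\le h(b)$ whenever $a,b\in A$ and $u\in[a,b]$.

(b) $h$ is *$C$-lower semicontinuous* if $\{h>z\}$ is open in $A$ for every $z\in Z$.

We call $h$ *$C$-properly quasiconcave*, respectively *$C$-upper semicontinuous*, if $-h$ satisfies (a), respectively (b). In proofs we drop the qualifiers "$C$-" and "properly".

**Remark 2.1.** The sets $\{h\le z\}$ are convex under (a) and closed under (b). Indeed, if $h(u)\not\le z$, then $h(u)-\varepsilon e\not\le z$ for some $\varepsilon>0$. The set $\{h>h(u)-\varepsilon e\}$ is then a neighborhood of $u$ that misses $\{h\le z\}$.

**Lemma 2.1.** *Let $h$ be $C$-properly quasiconvex and $C$-lower semicontinuous on a polytope $A$. Then some $a\in A$ satisfies $h(a)\le h(u)$ for all $u\in A$.*

*Proof.* Put $L_a=\{h\le h(a)\}$. The closed sets $L_a\ni a$ and $L_b\ni b$ cover the connected set $[a,b]$, so they share a point $d$, and $L_d\subset L_a\cap L_b$. By compactness, all the sets $L_a$ have a common point. ∎

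We call such a point a *minimizer* and write $\min h(A)$ for its value. Maximizers and $\max$ are defined through $-h$.

**Definition 2.2.** A point $(x,y)\in A\times B$ is a *strong saddle point* of $f$ on $A\times B$ if $f(x,v)\le f(u,y)$ for all $(u,v)\in A\times B$. Equivalently, $f(x,v)\le f(x,y)\le f(u,y)$ for all such $(u,v)$.

**Lemma 2.2.** *Let $A$ and $B$ be polytopes. Let $f:A\times B\to Z$ be $C$-properly quasiconvex and $C$-lower semicontinuous in its first variable, and $C$-properly quasiconcave and $C$-upper semicontinuous in its second. Then $f$ has a strong saddle point on $A\times B$.*

*Proof.* Put $r(v)=\min f(A,v)$. This function is upper semicontinuous, since $\{r<z\}=\bigcup_u\{f(u,\cdot)<z\}$. It is also quasiconcave: if $v\in[v_1,v_2]$ and $r(v)=f(u,v)$, then $r(v)\ge f(u,v_i)\ge r(v_i)$ for some $i$. So it has a maximizer $y$. Put
$$c=r(y),\qquad L(v,z)=\{u\in A: f(u,v)\le z\}.$$
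Then $c\le f(u,y)$ for all $u\in A$, and each $L(v,c)$ is nonempty. It remains to find a point $x$ common to all the $L(v,c)$. By compactness, and induction starting from $K=A$, it suffices to prove the following claim.

*If a closed convex set $K\subset A$ meets every $L(v,c)$, then it meets every $L(v_1,c)\cap L(v_2,c)$.*

Suppose it misses this intersection. By compactness, there is $z=c+\varepsilon e$ with $\varepsilon>0$ such that the closed sets $K_i=K\cap L(v_i,z)$, $i=1,2$, are disjoint. For $v\in[v_1,v_2]$, the nonempty convex set $K\cap L(v,z)$ lies in $K_1\cup K_2$ by quasiconcavity. Hence it lies in exactly one of them, say $K_{i(v)}$. A point of $K\cap L(v,c)$ belongs to $L(v',z)$ for all $v'$ near $v$, so $i(v)$ is locally constant on $[v_1,v_2]$. But $i(v_1)=1$ and $i(v_2)=2$, a contradiction. ∎

## 3. EXISTENCE OF VECTOR SADDLE POINTS: A CONNECTEDNESS APPROACH

The following is [2, Theorem 3.2], with the coercivity condition corrected and weakened as explained in Remark 3.1.

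**Theorem 3.1.** *Suppose that $f:U\times V\to Z$ has the following properties.*

(i) *Each $f(\cdot,v)$ is $C$-properly quasiconvex and $C$-lower semicontinuous on every polytope in $U$.*

(ii) *Each $f(u,\cdot)$ is $C$-properly quasiconcave and $C$-upper semicontinuous on every polytope in $V$.*

(iii) *Let $(u,v)\in U\times V$, let a net $(x_\alpha,y_\alpha)$ converge to $(u_0,v_0)$ in $U\times V$, and put $(u_t,v_t)=t(u,v)+(1-t)(u_0,v_0)$. If*
$$f(u_t,v_t)\not<f(x_\alpha,v_t)\quad\text{and}\quad f(u_t,y_\alpha)\not<f(u_t,v_t)$$
*for all $\alpha$ and all $t\in[0,1]$, then $f(u,v_0)\not<f(u_0,v_0)$ and $f(u_0,v_0)\not<f(u_0,v)$.*

(iv) *The set $U\times V$ contains a nonempty compact set $N\times M$ and a nonempty compact convex set $\widetilde N\times\widetilde M$ such that, for each $(x,y)\in(U\times V)\setminus(N\times M)$, some $(u,v)\in\widetilde N\times\widetilde M$ satisfies*
$$f(u,y)<f(x,y)\quad\text{or}\quad f(x,y)<f(x,v).$$

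*Then (VSP) has a solution.*

We need two lemmas, in both of which (i)–(iii) are assumed. These assumptions, like (VSP) itself, are unchanged on passing to the function $f^*(v,u)=-f(u,v)$ on $V\times U$.

We use (iii) in contrapositive form. *If $f(u,v_0)<f(u_0,v_0)$ or $f(u_0,v_0)<f(u_0,v)$, then for every $(x,y)$ near $(u_0,v_0)$, the segment from $(u_0,v_0)$ to $(u,v)$ contains a point $(u',v')$ with*
$$f(u',v')<f(x,v')\quad\text{or}\quad f(u',y)<f(u',v'). \tag{1}$$
Taking $v=y=v_0$, or $u=x=u_0$, gives
$$f(u,v_0)<f(u_0,v_0)\ \Longrightarrow\ \min f([u_0,u],v_0)<f(x,v_0)\ \text{ for all $x$ near }u_0, \tag{2}$$
$$f(u_0,v_0)<f(u_0,v)\ \Longrightarrow\ f(u_0,y)<\max f(u_0,[v_0,v])\ \text{ for all $y$ near }v_0. \tag{3}$$

**Lemma 3.1.** *Let $w\ne a$ be points of $U$, and let $p,y\in V$ and $\Gamma\in Z$. Suppose that $f\le\Gamma$ on $[w,a]\times[p,y]$, and that $f(u,p)\not<\Gamma$ for all $u\in(w,a]$. Then $f(w,p)\not<f(w,y)$.*

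*Proof.* Otherwise choose $m$ with $f(w,p)<m<f(w,y)$. Moving $a$ towards $w$, we may assume that $f(\cdot,y)>m$ on $[w,a]$. For $u\in(w,a]$ and $s\in[p,y]$,
$$f(u,s)<\Gamma\ \Longrightarrow\ f(u,v)\le f(u,s)\ \text{ for all }v\in[s,y]. \tag{4}$$
This follows from quasiconcavity on $[p,v]$, since $f(u,p)\le f(u,s)$ is excluded.

Let $b$ be the first point of $[p,y]$ with $m\le f(w,b)$, so that $f(w,p)<f(w,b)$. Apply (1) to the segment from $(w,p)$ to $(a,b)$, with $(w,p)$ itself as the nearby point. We obtain a point $(u,v)$ of this segment with $f(u,v)<f(w,v)$ or $f(u,p)<f(u,v)$. It cannot be $(w,p)$, so $u\ne w$ and $v\neq p$. The second inequality would give $f(u,p)<\Gamma$, so the first holds. By upper semicontinuity, there is $s\in[p,v)$ with
$$f(u,s)<f(w,v)\le\Gamma .$$

Let $u^*$ minimize $f(\cdot,s)$ on $[w,u]$. If $u^*\ne w$, then (4) gives $m<f(u^*,y)\le f(u^*,s)\le f(w,s)$, contrary to the choice of $b$. Hence $f(w,s)\le f(u,s)$. Quasiconvexity and (4) now give
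$$f(u',v)\le f(u',s)\le f(u,s)\qquad\text{for all }u'\in(w,u].$$
Letting $u'\to w$, we get $f(w,v)\le f(u,s)<f(w,v)$, which is impossible. ∎

For a nonempty finite set $G\subset U\times V$, consider the strong saddle points of $f$ on all products of polytopes $A\times B$ with $G\subset A\times B\subset U\times V$. Let $S_G$ be the closure in $U\times V$ of the set of these points. The sets $S_G$ are nonempty by Lemma 2.2, and they decrease as $G$ grows.

**Lemma 3.2.** *Every point $(u_0,v_0)\in\bigcap_G S_G$ solves (VSP).*

*Proof.* There is a net $(x_\alpha,y_\alpha)\to(u_0,v_0)$ of strong saddle points on products of polytopes $A_\alpha\times B_\alpha$ that eventually contain any given point of $U\times V$. With $c_\alpha=f(x_\alpha,y_\alpha)$, we have
$$f(x_\alpha,v)\le c_\alpha\le f(u,y_\alpha)\qquad(u\in A_\alpha,\ v\in B_\alpha).$$
Suppose that $(u_0,v_0)$ is not a solution. By symmetry, we may assume that $f(u_0,v_0)<f(u_0,v)$ for some $v$. By (3), after passing to a tail of the net, there is $p_0\in V$ such that
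$$f(u_0,y_\alpha)<f(u_0,p_0),\qquad u_0\in A_\alpha,\qquad v_0,p_0\in B_\alpha\qquad\text{for all }\alpha .$$

*Step 1: for each $\alpha$, we have $c_\alpha<c_\beta$ for all large $\beta$.*

Write $x,y,c$ for $x_\alpha,y_\alpha,c_\alpha$. Let $p$ maximize $f(u_0,\cdot)$ on $[p_0,y]$, and put $\Gamma=f(u_0,p)$. Then $c_\beta\le f(u_0,y_\beta)<\Gamma$ for every $\beta$. On $R=[u_0,x]\times[p,y]$ we have $f\le\Gamma$, because this holds on the sides $u=u_0$ and $u=x$. For $(u',v')\in R$, quasiconcavity gives
$$f(u',p)\not\le f(u',v')\ \Longrightarrow\ c\le f(u',y)\le f(u',v'). \tag{5}$$
Call $u\in[u_0,x]$ *low* if $f(u,p)<\Gamma$. The point $x$ is low. Let $w$ be the first point of $[u_0,x]$ in the closure of the set of low points.

If $w=u_0$, choose a low $u$ so close to $u_0$ that $f(\cdot,p)>c$ on $[u_0,u]$. Then (2) gives $c<f(x_\beta,p)\le c_\beta$ for large $\beta$, as required.

Now let $w\ne u_0$. We choose a low $u$ so that, on the segment $D$ from $(u_0,p)$ to $(u,y)$, every point $(u',v')$ with $u'$ low satisfies
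$$f(u',p)\not<f(u',v')\quad\text{and}\quad c\le f(u',v'). \tag{6}$$

- If $w$ is low, take $u=w$. The only point to check is $(w,y)$. There (6) follows from Lemma 3.1 with $a=u_0$, and from $c\le f(w,y)$.
- If $w$ is not low, pick $z$ with $f(u_0,y)<z<\Gamma$. For $(u',v')\in R$ near $(w,y)$ we have $f(u',p)\not\le z$. We also have $f(u',v')<z$, since $f(u_0,v')<z$ and $f(x,v')\le c<z$. So $f(u',p)\not\le f(u',v')$, and (6) holds near $(w,y)$ by (5). Take a low $u$ close enough to $w$. Because $w\ne u_0$, all points of $D$ with $u'\in[w,u]$ then lie in this neighborhood of $(w,y)$.

For large $\beta$, apply (1) to $D$ with the nearby point $(x_\beta,p)$. We obtain $(u',v')\in D$ with $f(u',v')<f(x_\beta,v')$ or $f(u',p)<f(u',v')$. The second inequality would make $u'$ low and contradict (6). Hence $f(u',v')<c_\beta<\Gamma$. Moreover $c\le f(u',v')$, by (6) if $u'$ is low and by (5) if it is not. Thus $c<c_\beta$.

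*Step 2: the contradiction.*

Fix $\alpha,\beta$ with $c_\alpha<c_\beta$ and $x_\alpha\in A_\beta$. Let $q$ minimize $f(\cdot,v_0)$ on $[x_\alpha,x_\beta]$, and put $\delta=f(q,v_0)$. Then $\delta\le c_\alpha<c_\beta$, and quasiconcavity gives $f\ge\delta$ on $[q,x_\beta]\times[v_0,y_\beta]$. Let $b$ be the first point of $[v_0,y_\beta]$ with $c_\beta\le f(q,b)$. It exists because $y_\beta$ has this property, and $b\ne v_0$.

Consider any $v\in[v_0,b]$ with $\delta<f(q,v)$; the point $b$ is one such. Step 1, together with (3) at $(q,v_0)$, gives
$$c_\beta<c_\gamma\le f(q,y_\gamma)<\max f(q,[v_0,v])\qquad\text{for large }\gamma .$$
By the choice of $b$, this maximum can be attained only at $b$. So $v=b$ and $c_\beta<f(q,b)$. We have shown that
$$\delta\not<f(q,v)\ \text{ for all }v\in[v_0,b),\qquad\text{and}\qquad f(x_\beta,b)\le c_\beta<f(q,b).$$
This contradicts Lemma 3.1 for $f^*$ on $[b,v_0]\times[q,x_\beta]$, with $\Gamma=-\delta$. ∎

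**Proof of Theorem 3.1.** Fix a nonempty finite set $G\subset U\times V$, with projections $E\subset U$ and $F\subset V$. The convex sets $U'=co(\widetilde N\cup E)$ and $V'=co(\widetilde M\cup F)$ are compact. Hence the sets $S'_{G'}$, defined as above for the restriction of $f$ to $U'\times V'$, have a common point. By Lemma 3.2 this point solves (VSP) on $U'\times V'$, so by (iv) it lies in $N\times M$. It also lies in $S'_G\subset S_G$.

Thus every $S_G$ meets the compact set $N\times M$. Since these sets are closed and decrease as $G$ grows, they have a common point. By Lemma 3.2 it solves (VSP). ∎

The case $Z=\mathbb R$, $C=\mathbb R^+$ reads as follows.

**Corollary 3.1.** *If $f:U\times V\to\mathbb R$ satisfies (i)–(iv) for the usual order, then some $(u_0,v_0)\in U\times V$ satisfies $f(u_0,v)\le f(u_0,v_0)\le f(u,v_0)$ for all $(u,v)\in U\times V$.*

**Remark 3.1** (the coercivity condition). As printed in [2], this condition takes a point $(x,y)$ outside $N\times M$ and then requires
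$$f(u,\tilde v)<f(\tilde u,\tilde v)<f(\tilde u,v), \tag{7}$$
in which $x$ and $y$ do not occur. In the proof of [2, Theorem 3.2], $(\tilde u,\tilde v)$ plays the role of the outside point and $(u,v)$ is taken in $\widetilde N\times\widetilde M$. This is (iv) with "and" in place of "or", so it implies (iv).

One might instead take $(u,v)$ as the outside point and $(\tilde u,\tilde v)$ in $\widetilde N\times\widetilde M$. The theorem is then false. To see this, note first that $f(u,v)=uv$ satisfies (i)–(iii) on any product of real intervals. Indeed, the premise of (iii) gives in the limit $u_0v_t\le u_tv_t\le u_tv_0$, that is,
$$(u-u_0)v_t\ge0\ge u_t(v-v_0)\qquad(0<t\le1),$$
and letting $t\to0$ gives the conclusion of (iii). Now take $U=(-\infty,1]$, $N=\widetilde N=[-1,1]$ and $V=M=\widetilde M=[1,2]$. For $u<-1$ and $v\in V$, (7) holds with any $\tilde v\in V\setminus\{v\}$ and $\tilde u=\operatorname{sign}(v-\tilde v)$. But no $f(\cdot,v)$ has a minimum on $U$.

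**Remark 3.2** (the gap in the original proof). The proof in [2] relies on its relation (1), which asserts in particular that a single $u_0$ satisfies $f(x,y)\not<f(u_0,y)$ for all $(x,y)$ in a given product of polytopes. The function $f(u,v)=uv$ on $[-1,1]^2$ satisfies all the hypotheses. Yet $y=1$ forces $u_0=-1$, while $y=-1$ forces $u_0=1$. So the sets $\mathcal M_{E\times F}$ intersected in [2] can be empty. The statement of [2, Lemma 3.1] is nevertheless correct, by Lemma 2.2.

## 4. EXISTENCE OF VECTOR SADDLE POINTS WITHOUT PARACOMPACTNESS

In [2, Theorem 4.3], condition (iii) is dropped, semicontinuity is assumed on all of $U$ and $V$, and $U\times V$ is assumed paracompact. The coercivity condition has the same misprint, which we correct in the same way. Paracompactness turns out to be unnecessary.

**Theorem 4.1.** *Suppose that $f$ satisfies (i), (ii) and (iv), that each $f(\cdot,v)$ is $C$-lower semicontinuous on $U$, and that each $f(u,\cdot)$ is $C$-upper semicontinuous on $V$. Then $f$ has a strong saddle point on $U\times V$. In particular, (VSP) has a solution.*

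*Proof.* Let $(u_0,v_0)\in\bigcap_G S_G$, and take a net $(x_\alpha,y_\alpha)$ as at the start of the proof of Lemma 3.2. For $(u,v)\in U\times V$ and $\varepsilon>0$, we eventually have
$$f(u_0,v)-\varepsilon e<f(x_\alpha,v)\le f(u,y_\alpha)<f(u,v_0)+\varepsilon e .$$
Since $C$ is closed, $f(u_0,v)\le f(u,v_0)$. Thus every point of $\bigcap_GS_G$ is a strong saddle point. The proof of Theorem 3.1 now applies, with this fact in place of Lemma 3.2. ∎

## 5. CONCLUSION

With the coercivity condition stated as in (iv), both existence theorems of [2] follow from one construction. Connectedness gives strong saddle points on polytopes, and coercivity gives a limit of such points. Under the Brézis–Nirenberg–Stampacchia condition this limit solves (VSP), and under semicontinuity on the whole domain it is itself a strong saddle point.
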